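# Persistence and the Choice of Reference in Parallel and Simulated Tempering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Woodard, Schmidler and Huber traced the torpid mixing of tempering on normal mixtures with unequal variances in $\mathbb R^M$ to low *persistence*: the narrow peak loses its mass when heated. The width of a peak is measured against a reference measure, and we ask whether another reference removes the obstruction. For two normal components whose covariance eigenvalues lie in a fixed interval $[1/K,K]$, it does. From their means and covariances we construct a normal reference that favors neither component, at any temperature, by more than a factor independent of $M$. Parallel and simulated tempering with random-walk moves then mix rapidly, for all mixture weights, when the distance between the means is at most polynomial. For three components this can be impossible. Take spherical components with fixed distinct variances and means $O(\sqrt M)$ apart, the mean and standard deviation of one interpolating linearly those of the other two. With local moves and any positive log-concave reference, parallel tempering on their equal mixture is torpid for every choice of temperatures. So is simulated tempering with subexponentially many temperatures.

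**Key words:** Markov chain, spectral gap, tempering, persistence, log-concavity, Prékopa–Leindler inequality.

## 1 Introduction

Parallel and simulated tempering [7; 11] sample a multimodal density $\pi$ by linking it to an easier density through a sequence of intermediate ones. Woodard, Schmidler and Huber [17] found a basic way in which this fails. If a peak of $\pi$ has little mass under the tempered densities, the chain rarely finds it. Their main example is a truncated version of

$$\tfrac12\mathcal N(-1_M,\sigma_1^2I)+\tfrac12\mathcal N(1_M,\sigma_2^2I),\qquad \sigma_1>\sigma_2. \tag{1}$$

Raising this density to the power $\beta$ multiplies the relative mass of the narrow peak by about $(\sigma_2/\sigma_1)^{M(1-\beta)}$, and no choice of temperatures gives rapid mixing. In contrast, tempering is rapid on mixtures of translates of one well-conditioned log-concave density [16; 6; 18].

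The calculation for (1) uses Lebesgue measure as the base measure. Other choices are common: one tempers along the path $\rho^{1-\beta}\pi^\beta$, where the *reference* $\rho$ may be a prior or a fitted normal density [14]. Is low persistence then a property of the target, or only of the reference?

Earlier work does not settle this. Lee and Santana-Gijzen [9] remark that the distortion of weights also arises when tempering toward a prior, and Chehab et al. [4] give lower bounds for tempered Langevin dynamics with a standard normal reference. Tawn et al. [15] preserve the weights by leaving this family of paths and using the locations and Hessians of the modes. For the mean-field Potts model, Bhatnagar and Randall [2] proposed changing the intermediate distributions. Closest to our question, Rudzis [13] changes the base measure by a quadratic tilt and obtains rapid mixing on two spherical normals whose peak heights agree up to a constant factor. In (1) the heights differ by the factor $(\sigma_1/\sigma_2)^M$.

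We show that the answer changes between two peaks and three. Any two well-conditioned normal components are balanced at all temperatures by a single normal reference, even when their heights differ exponentially (Theorem 4.1). In particular, tempering toward this reference mixes rapidly on (1). Now insert a third peak $\mathcal N(0,(\frac{\sigma_1+\sigma_2}{2})^2I)$ halfway between the two. For the resulting mixture, tempering with local moves fails for every positive log-concave reference, however it depends on $M$ and on the target (Theorem 4.2). This class includes Lebesgue measure and all normal references, and so extends the torpid mixing result of [17] from all choices of temperatures to all such choices of reference as well.

Section 3 gives two general spectral gap bounds, proved in the Appendix. Section 4 contains the main results, and Section 5 interprets them.

## 2 Preliminaries

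For a kernel $P$ reversible with respect to $\mu$, let

$$\mathcal E_P(f)=\frac12\iint (f(x)-f(y))^2\mu(dx)P(x,dy),\qquad \mathbf{Gap}(P)=\inf_{\mathrm{Var}_\mu f>0}\frac{\mathcal E_P(f)}{\mathrm{Var}_\mu f}.$$

Mixing is *rapid* if the gap is at least inverse polynomial in $M$, and *torpid* if it is exponentially small. We write $\phi[A]$ for the mass of a set $A$ under a density $\phi$.

### 2.1 Parallel and Simulated Tempering

We use the chains of [17]. Let $\phi_0,\dots,\phi_N=\pi$ be probability densities on $\mathbb R^M$, with $N\ge1$, and let $T_k$ be a $\phi_k$-reversible kernel.

Parallel tempering has stationary density $\Pi(x)=\prod_k\phi_k(x_k)$ and kernel $P_{pt}=QTQ$. The move $T$ applies $T_k$ to coordinate $k$, for a uniform level $k$. The move $Q$ proposes to exchange two coordinates and applies the Metropolis rule. The two levels are either independent and uniform, or a uniform adjacent pair.

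Simulated tempering has stationary density $\phi_k(z)/(N+1)$ on pairs $(z,k)$ and kernel $P_{st}=Q'T'Q'$. The move $T'$ applies $T_k$ to $z$. The move $Q'$ is a Metropolis update of $k$, proposing either a uniform level or one of $k\pm1$ with equal probability.

Each of these four moves holds with probability $1/2$. Our results apply to either proposal scheme.

### 2.2 Tempering toward a Reference

A *reference* is a positive function $\rho$ on $\mathbb R^M$, not necessarily integrable. Put $\pi_\beta\propto\rho^{1-\beta}\pi^\beta$ whenever this can be normalized, and take $\phi_k=\pi_{\beta_k}$ with $0\le\beta_0<\dots<\beta_N=1$. This is the construction of [17] with base measure $\rho(z)dz$. The persistence of a set $A$ is $\min\{1,\pi_\beta[A]/\pi[A]\}$.

For a normal mixture $\pi=\sum_jw_jg_j$, define

$$f_{j,\beta}=\rho^{1-\beta}g_j^\beta,\qquad Z_j(\beta)=\int f_{j,\beta},\qquad \nu_{j,\beta}=f_{j,\beta}/Z_j(\beta).$$

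The ratio of $\sum_j(w_jg_j)^\beta$ to $\pi^\beta$ lies between one and the number of components. Thus $\pi_\beta$ is comparable to a mixture of the $\nu_{j,\beta}$ with weights proportional to $w_j^\beta Z_j(\beta)$. The ratios $Z_i/Z_j$ therefore govern which peaks persist.

A log-concave reference is bounded above by the exponential of an affine function. For such a reference each $Z_j$ is finite and continuous on $(0,1]$, with $Z_j(1)=1$. It is log-convex by Hölder's inequality.

### 2.3 Three Standard Inequalities

*Prékopa–Leindler* (see [5]). Let $\theta_1,\theta_2>0$ sum to one. If nonnegative integrable functions satisfy $h(\theta_1z_1+\theta_2z_2)\ge h_1(z_1)^{\theta_1}h_2(z_2)^{\theta_2}$ for all $z_1,z_2$, then $\int h\ge(\int h_1)^{\theta_1}(\int h_2)^{\theta_2}$.

*Concentration* (see [8]). Suppose $\nu\propto e^{-U}$ and $U(z)-b|z|^2/2$ is convex, with $b>0$. Then a 1-Lipschitz function deviates from its mean by at least $u$ with $\nu$-probability at most $2e^{-bu^2/2}$.

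*Random-walk Metropolis* [1, Theorem 1]. Suppose $\kappa_-I\le\nabla^2U\le\kappa_+I$ on $\mathbb R^M$, with $\kappa_->0$. The Metropolis chain for $e^{-U}$ with $\mathcal N(0,h^2I)$ increments has gap at least $c\,\kappa_-h^2\exp(-2\kappa_+Mh^2)$, where $c>0$ is universal.

## 3 Bounds on the Spectral Gaps of Tempering Chains

The first bound is a variant of Corollary 3.2 of [17]. It needs low persistence at only one temperature, which need not belong to the ladder, and it has no hypothesis on overlaps.

**Proposition 3.1.** *Let $\phi_k=\pi_{\beta_k}$ for any reference. Take a set $A$ with $0<\pi[A]<1$ and a value $\beta^*\in(0,1]$ for which $\pi_{\beta^*}$ is defined. Put*

$$\varepsilon_A=\pi_{\beta^*}[A]+\max_{k:\beta_k\ge\beta^*}\int_A\phi_k(z)T_k(z,A^c)\,dz.$$

*Then*

$$\mathbf{Gap}(P_{pt})\le\frac{9\,\varepsilon_A}{\pi[A]\pi[A^c]},\qquad \mathbf{Gap}(P_{st})\le\frac{9(N+1)\,\varepsilon_A}{\pi[A]\pi[A^c]}.$$

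The second bound splits each density into two overlapping components, as Ge et al. [6] do for simulated tempering. It allows the component weights to oscillate along the ladder.

**Proposition 3.2.** *Suppose $\phi_k=p_{k1}\eta_{k1}+p_{k2}\eta_{k2}$, with positive weights $p_{kj}$ and probability densities $\eta_{kj}$. Assume that, for some $a,\kappa\in(0,1]$:*

1. *$\eta_{01}=\eta_{02}$, and $\int\min\{\eta_{kj},\eta_{k+1,j}\}\ge1/4$ for all $k<N$ and $j$;*
2. *the odds $o_k=p_{k2}/p_{k1}$ satisfy $o_0=1$, and $o_l\ge a\,o_k$ whenever $l\le k$;*
3. *$\mathcal E_{T_k}(f)\ge\kappa\sum_jp_{kj}\mathrm{Var}_{\eta_{kj}}f$ for all $k$ and all $f\in L_2(\phi_k)$.*

*Then $\mathbf{Gap}(P_{pt})$ and $\mathbf{Gap}(P_{st})$ are at least $c\,a^2\kappa/N^7$, where $c>0$ is universal.*

## 4 Mixtures of Normals

### 4.1 Rapid Mixing for Two Components with a Normal Reference

**Theorem 4.1.** *For every $K\ge1$ there is a constant $C$ with the following property. Let $M\ge2$, and let $g_j=\mathcal N(\mu_j,\Sigma_j)$, $j=1,2$, have covariance eigenvalues in $[1/K,K]$. Put $D=M+|\mu_1-\mu_2|^2$. Then there is a normal density $\rho$ such that:*

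*(a) $|\log Z_1(\beta)-\log Z_2(\beta)|\le C$ for every $\beta\in[0,1]$.*

*(b) The covariance eigenvalues of $\rho$ lie in $[1/(CM^2),\,CD]$, and its mean is within $C\sqrt D$ of each $\mu_j$.*

*(c) Let $\pi=w_1g_1+w_2g_2$ with any positive weights. Take $N\ge CM^2D$ and $\beta_k=k/N$, and let $T_k$ be random-walk Metropolis with $\mathcal N(0,M^{-3}I)$ increments. Then*

$$\mathbf{Gap}(P_{pt}),\ \mathbf{Gap}(P_{st})\ \ge\ \frac1{CM^3DN^7}.$$

For (1) we have $D=5M$, so order $M^3$ temperatures give rapid mixing. The proposed steps have length about $1/M$, as in [17].

*Proof.* Throughout, $C_K$ denotes a constant that depends only on $K$ and may change between uses.

**One coordinate.** For $v>0$ and $y\ge0$, set

$$q_\beta(v)=\frac{\beta(1-\beta)}{1-\beta+\beta v},\qquad \Psi_\beta(v,y)=\log(1-\beta+\beta v)-\beta\log v+y\,q_\beta(v).$$

Completing the square in one dimension gives

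$$-2\log\int\mathcal N(m,v)^{1-\beta}\,\mathcal N(m',r)^\beta=\Psi_\beta\Big(\frac vr,\frac{(m-m')^2}r\Big). \tag{2}$$

The function $q_\beta$ is nonincreasing, and $0\le q_\beta(v)\le\min\{1,1/v\}$. Differentiation gives

$$\partial_v\Psi_\beta(v,0)=-\frac{1-v}{v}\,q_\beta(v),\qquad\text{so}\qquad|\partial_v\Psi_\beta(v,0)|\le\frac1v. \tag{3}$$

**Removing the means.** Put the origin at one of the means. Write $z=(z_\parallel,z_\perp)$, where $z_\parallel$ is the coordinate along a line containing both means. The $z_\perp$-marginals $g_j'$ are centered normals with covariance eigenvalues in $[1/K,K]$.

Number the components so that $g_1'$ has the larger covariance determinant. A linear change of $z_\perp$, with singular values in $[K^{-1/2},K^{1/2}]$, gives

$$g_2'=\mathcal N(0,I),\qquad g_1'=\mathcal N(0,\mathrm{diag}(r_i)),\qquad r_i\in[K^{-2},K^2],\qquad\prod_ir_i\ge1.$$

The integrals $Z_j'(\beta)=\int(\rho')^{1-\beta}(g_j')^\beta$ are unchanged when all the densities are transformed together. We first construct a product normal density $\rho'$ that balances them.

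**Forming blocks.** Order the coordinates as follows, keeping a running product of their ratios $r_i$. While a ratio less than one remains unused, take such a ratio if the running product is at least one. Otherwise take a ratio greater than one, which exists because the full product is at least one. During this stage the running product stays in $[K^{-2},K^2]$.

Once the ratios less than one are exhausted, take the others in any order. From then on, whenever the running product is at least 4, close the current block and reset the product to one.

This produces $n\le M$ closed blocks. Number them so that their products satisfy

$$4K^2\ge R_1\ge R_2\ge\dots\ge R_n\ge4.$$

There may also be one unclosed block, with product in $[1,4)$. All partial products within blocks lie in $[K^{-2},4K^2]$.

Consider a block with partial products $1=P_0,P_1,\dots,P_d=R$. Given parameters $v\in(0,1]$ and $y\ge0$, assign to its $i$th coordinate the reference

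$$\mathcal N\big(\sqrt{y/P_{i-1}},\ v/P_{i-1}\big).$$

By (2), this coordinate contributes $\Psi_\beta(v/P_i,y/P_i)-\Psi_\beta(v/P_{i-1},y/P_{i-1})$ to $2\log(Z_2'/Z_1')$. These terms telescope. By (3), the whole block contributes

$$\int_{v/R}^v\frac{1-u}u\,q_\beta(u)\,du+\frac yR\,q_\beta(v/R)-y\,q_\beta(v). \tag{4}$$

Give the unclosed block the parameters $(v,y)=(1,0)$. Its contribution lies in $[0,\log4]$. If $n=0$ this completes the construction of $\rho'$, and (6) below holds.

**Choosing the parameters.** Suppose $n\ge1$. Put $v_l=(l/n)^2$ and $I_i=[v_i,v_{i+1})$ for $0\le i<n$. Block $l$ receives the parameters $(v_l,y_l)$, with $y_l$ to be chosen. The first two terms of (4) are then the integral of $q_\beta$ against the positive measure

$$\Lambda_l(du)=\frac{1-u}u\,\mathbf 1_{[v_l/R_l,\,v_l)}(u)\,du+\frac{y_l}{R_l}\,\delta_{v_l/R_l}(du).$$

This measure charges $I_i$ only if $i<l$. We may therefore define, by downward recursion,

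$$y_n=0,\qquad y_i=\sum_{l>i}\Lambda_l(I_i)\quad(i=n-1,\dots,0).$$

These numbers do not depend on $\beta$. Let $\Lambda=\sum_l\Lambda_l$ and $Y=\max_iy_i$, so that $\Lambda(I_i)=y_i\le Y$. The closed blocks together contribute

$$\int_{I_0}q_\beta\,d\Lambda-\sum_{i=1}^{n-1}\int_{I_i}\big(q_\beta(v_i)-q_\beta(u)\big)\Lambda(du). \tag{5}$$

The first term lies in $[0,Y]$. The sum is nonnegative and at most $Y\sum_i(q_\beta(v_i)-q_\beta(v_{i+1}))\le Y$. Hence (5) has absolute value at most $Y$, for every $\beta$.

We now bound $Y$. Block $l$ charges $I_i$ only if $l<2K(i+1)$. For $i\ge1$, each such block gives absolutely continuous mass at most $\log(v_{i+1}/v_i)\le2/i$, for a total of at most $8K$. For $i=0$ the total is at most $\sum_{l<2K}2\log(2K/l)\le4K$.

The atom of $\Lambda_l$ lies in $I_i$ exactly when $l/\sqrt{R_l}\in[i,i+1)$. Since $R_l$ is nonincreasing,

$$\frac l{\sqrt{R_l}}-\frac{l-1}{\sqrt{R_{l-1}}}\ge\frac1{\sqrt{R_l}}.$$

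The indices with an atom in $I_i$ are therefore consecutive, and over them $\sum R_l^{-1/2}\le\frac12+1$. As $R_l\ge4$, it follows that $\sum R_l^{-1}\le\frac34$.

Thus $Y\le8K+\frac34Y$, so $Y\le32K$. We have proved

$$2\,|\log Z_1'(\beta)-\log Z_2'(\beta)|\le32K+\log4\qquad(0\le\beta\le1). \tag{6}$$

Every coordinate of $\rho'$ has mean in $[0,C_K]$ and variance in $[1/(C_KM^2),C_K]$.

**The remaining direction.** Let $\rho$ be the product of $\rho'$ with $\mathcal N(0,D)$ in the variable $z_\parallel$. Then (b) holds.

Under $g_j$, the conditional law of $z_\parallel$ given $z_\perp$ is normal. Its variance $\omega_j$ lies in $[1/K,K]$, and its mean satisfies $|m_j(z_\perp)|\le|\mu_1-\mu_2|+C_K|z_\perp|$. Integrating out $z_\parallel$ by (2) gives

$$-2\log Z_j=-2\log Z_j'+\Psi_\beta(D/\omega_j,0)-2\log E\exp\Big\{-\frac{m_j(z_\perp)^2}{2\omega_j}\,q_\beta(D/\omega_j)\Big\},$$

where $E$ refers to the density proportional to $(\rho')^{1-\beta}(g_j')^\beta$.

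By Jensen's inequality the last term lies between $0$ and $E\,m_j^2/D$. Under $E$, the mean and variance of each coordinate lie between their values under $\rho'$ and $g_j'$. Hence $E|z_\perp|^2\le C_KM$, and the last term is at most $C_K$. By (3), the middle terms for $j=1,2$ differ by at most $2\log K$. With (6), this proves (a).

**Mixing.** Statements (a) and (b) are symmetric in the components, so we may renumber them to have $w_2\le w_1$. The function

$$h_\beta=\frac{\pi^\beta}{(w_1g_1)^\beta+(w_2g_2)^\beta}$$

takes values in $[\frac12,1]$, and $\pi_\beta\propto\sum_jw_j^\beta Z_j(\beta)\,h_\beta\nu_{j,\beta}$. We apply Proposition 3.2 with $\eta_{kj}\propto h_{\beta_k}\nu_{j,\beta_k}$. Then

$$\tfrac12\nu_{j,\beta_k}\le\eta_{kj}\le2\nu_{j,\beta_k},\qquad\eta_{01}=\eta_{02}=\rho,\qquad o_0=1. \tag{7}$$

By (a), $o_k$ is within a factor $C_K$ of the nonincreasing sequence $(w_2/w_1)^{\beta_k}$. So condition 2 holds with $a=1/C_K$.

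For condition 1, let $e_j(\beta)$ be the mean of $\log(g_j/\rho)$ under $\nu_{j,\beta}$. This function is nondecreasing. The two relative entropies between $\nu_{j,\beta}$ and $\nu_{j,\beta'}$ sum to $(\beta'-\beta)(e_j(\beta')-e_j(\beta))$. In particular, (b) and the formula for the relative entropy of normals give $e_j(1)-e_j(0)\le C_KM^2D$.

If $N$ exceeds this bound, one of the two relative entropies between adjacent levels is at most $1/2$. Pinsker's inequality then gives $\int\min\{\nu_{j,\beta_k},\nu_{j,\beta_{k+1}}\}\ge1/2$, and (7) gives condition 1.

For condition 3, note that $\nu_{j,\beta}$ is normal with precision eigenvalues in $[1/(C_KD),C_KM^2]$. By Section 2.3, its Metropolis chain has gap at least $\kappa_0=1/(C_KM^3D)$. With a fixed symmetric proposal $S$, the Metropolis Dirichlet form for a density $\phi$ is

$$\frac12\iint\min\{\phi(z),\phi(z')\}\,(f(z)-f(z'))^2\,S(z,dz')\,dz.$$

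This expression is increasing, homogeneous and superadditive in $\phi$. By (7), condition 3 therefore holds with $\kappa=\kappa_0/4$. Proposition 3.2 now gives (c). □

### 4.2 Small Persistence for Three Components

Fix $\sigma_1>\sigma_2>0$ and $t_1,t_2>0$ with $t_1+t_2=1$. Let $g_j=\mathcal N(\mu_j,\sigma_j^2I)$ for $j=0,1,2$, where

$$\mu_0=t_1\mu_1+t_2\mu_2,\qquad\sigma_0=t_1\sigma_1+t_2\sigma_2. \tag{8}$$

Put $s_j=t_j\sigma_j/\sigma_0$ for $j=1,2$. Then $s_1+s_2=1$ and $s_1>t_1$.

**Proposition 4.1.** *Under (8), for every log-concave reference, at least one $j\in\{1,2\}$ satisfies*

$$\frac{Z_j(\beta)}{Z_0(\beta)}\le\exp\Big\{-\frac M2(s_1-t_1)^2\Big\}\qquad\text{at }\beta=\frac{\sigma_j}{\sigma_j+\sigma_0}.$$

Neither the exponent nor the two temperatures depends on the reference. The proof compares the three components at three different temperatures. Inequalities of Prékopa–Leindler type that interpolate the scale of a normal distribution go back to Borell [3].

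Let $m=(\mu_1-\mu_2)/(\sigma_1-\sigma_2)$, and move the origin to $\mu_1-\sigma_1m$. Then $\mu_j=\sigma_jm$ for all three components, so

$$g_j(z)=\sigma_j^{-M}g(z/\sigma_j),\qquad g=\mathcal N(m,I).$$

For $\alpha\in(0,1]$ and $j=1,2$, define

$$\theta_j=(1-\alpha)t_j+\alpha s_j,\qquad\alpha_j=\alpha s_j/\theta_j.$$

Then $\theta_j(1-\alpha_j)=(1-\alpha)t_j$ and $\theta_1\alpha_1+\theta_2\alpha_2=\alpha$. The odds $\alpha_j/(1-\alpha_j)$ are $\sigma_j/\sigma_0$ times those of $\alpha$. Hence $\alpha_2\le\alpha\le\alpha_1$, and $\alpha\mapsto\alpha_2$ is a bijection of $(0,1]$.

**Lemma 4.1.** *Let $\rho$ be log-concave. Let $S_1,S_2$ be Borel sets, and let $d\ge0$ be a measurable function such that $d(t_1z_1+t_2z_2)\le|z_1/\sigma_1-z_2/\sigma_2|$ whenever $z_j\in S_j$. Then*

$$\int f_{0,\alpha}\,e^{-\alpha s_1s_2d^2/2}\ \ge\ e^{2M\alpha(1-\alpha)(s_1-t_1)^2}\prod_{j=1}^2\Big(\int_{S_j}f_{j,\alpha_j}\Big)^{\theta_j}.$$

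*Proof.* For a probability vector $p=(p_1,p_2)$, write $H(p)=\sum_jp_j\log(p_j/t_j)$. Take $z_j\in S_j$ and $z=t_1z_1+t_2z_2$. Since $z/\sigma_0=\sum_js_jz_j/\sigma_j$ and $\sigma_j/\sigma_0=s_j/t_j$,

$$\log g_0(z)=\sum_js_j\log g_j(z_j)+MH(s)+\frac{s_1s_2}2\Big|\frac{z_1}{\sigma_1}-\frac{z_2}{\sigma_2}\Big|^2.$$

Also $\log\rho(z)\ge\sum_jt_j\log\rho(z_j)$. Adding these relations with weights $\alpha$ and $1-\alpha$ gives

$$f_{0,\alpha}(z)\,e^{-\alpha s_1s_2d(z)^2/2}\ge e^{\alpha MH(s)}\prod_jf_{j,\alpha_j}(z_j)^{\theta_j}.$$

Substitute $z_j=\theta_ju_j/t_j$, so that $z=\theta_1u_1+\theta_2u_2$, and apply the Prékopa–Leindler inequality in $u_1,u_2$. The Jacobians contribute $\prod_j(t_j/\theta_j)^{M\theta_j}=e^{-MH(\theta)}$.

Finally, $H(t)=0$, and $H$ has second derivative at least 4 in $p_1$. Therefore $\alpha H(s)-H(\theta)\ge2\alpha(1-\alpha)(s_1-t_1)^2$. □

*Proof of Proposition 4.1.* Apply the lemma with $S_j=\mathbb R^M$, $d=0$ and $\alpha=1/2$, so that $\alpha_j=\sigma_j/(\sigma_j+\sigma_0)$. Log-convexity gives $Z_0(\alpha)\le\prod_jZ_0(\alpha_j)^{\theta_j}$. Hence

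$$\prod_j\big(Z_j(\alpha_j)/Z_0(\alpha_j)\big)^{\theta_j}\le e^{-M(s_1-t_1)^2/2},$$

and one of the two ratios is at most the right side. □

### 4.3 Torpid Mixing for Three Components

Proposition 4.1 alone does not give torpid mixing. A strongly confining reference might bring the peaks together before any of them loses its mass. We rule this out by examining when Lemma 4.1 is nearly an equality.

**Theorem 4.2.** *Fix $\sigma_1>\sigma_2>0$, $t_1\in(0,1)$ and $B>0$. There are constants $c,C>0$, depending only on these numbers, with the following property. Let $g_0,g_1,g_2$ satisfy (8), with $|\mu_1-\mu_2|\le B\sqrt M$, and let $\pi=\frac13(g_0+g_1+g_2)$. Take any positive log-concave reference, any inverse temperatures, and any $\phi_k$-reversible kernels such that*

$$T_k\big(z,\{z':|z'-z|>c\sqrt M\}\big)\le\zeta\qquad\text{for all }z\text{ and }k.$$

*Then*

$$\mathbf{Gap}(P_{pt})\le C(e^{-cM}+\zeta),\qquad\mathbf{Gap}(P_{st})\le C(N+1)(e^{-cM}+\zeta).$$

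*Moreover, for each such reference there is a pair $i\ne j$ for which the same conclusions hold with $\pi=\frac12(g_i+g_j)$.*

For the ball walk of [17] we can take $\zeta=0$ when $M$ is large. For the kernels of Theorem 4.1, $\zeta$ is exponentially small.

*Proof.* Keep the origin of Section 4.2, and put $b=\sigma_2/(\sigma_2+\sigma_0)$. Let $\epsilon\le(s_1-t_1)^2/2$ be a small positive constant, chosen below. By enlarging $C$ we may assume that $M$ is large, and in particular that $\epsilon M\ge1$. Constants in $O(\cdot)$ do not depend on $\epsilon$, $M$ or $\rho$.

Let $\beta^*$ be the largest $\beta\le1$ at which some ratio $Z_i(\beta)/Z_j(\beta)$ is at least $e^{\epsilon M}$. By Proposition 4.1 it exists, and $\beta^*\ge b$. By continuity,

$$Z_i(\beta)/Z_j(\beta)\le e^{\epsilon M}\qquad\text{for all }i,j\text{ and }\beta\in[\beta^*,1]. \tag{9}$$

Let $r_j(\beta)$ be the mean of $|z|/\sigma_j$ under $\nu_{j,\beta}$. For $\beta\ge b$, concentration gives

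$$\nu_{j,\beta}\Big[\big||z|/\sigma_j-r_j(\beta)\big|\ge u\Big]\le2e^{-bu^2/2}. \tag{10}$$

We use two consequences. First, with $u_0=\sqrt{2\log(4)/b}$, the shell

$$S_j(\beta)=\big\{z:\big||z|/\sigma_j-r_j(\beta)\big|\le u_0\big\}$$

has $\nu_{j,\beta}$-probability at least $1/2$. Second, for any number $r$:

$(\ast)$ If $|z|/\sigma_j=r+O(\sqrt{\epsilon M})$ on a set of $\nu_{j,\beta}$-probability at least $e^{-O(\epsilon M)}$, then $r_j(\beta)=r+O(\sqrt{\epsilon M})$.

Fix $\beta\in[\beta^*,1]$, and choose $\alpha$ so that $\alpha_2=\beta$. Then (9) applies at $\alpha$, $\alpha_1$ and $\alpha_2$.

**The rescaled radii agree.** Apply Lemma 4.1 with $S_j=S_j(\alpha_j)$ and

$$d(z)=\Big(\max_{j=1,2}\big||z|/\sigma_0-r_j(\alpha_j)\big|-u_0\Big)_+.$$

This choice is allowed because $z/\sigma_0$ lies on the segment from $z_1/\sigma_1$ to $z_2/\sigma_2$. By (9) and log-convexity,

$$\prod_jZ_j(\alpha_j)^{\theta_j}\ge e^{-\epsilon M}\prod_jZ_0(\alpha_j)^{\theta_j}\ge e^{-\epsilon M}Z_0(\alpha).$$

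The lemma therefore gives

$$\int e^{-\alpha s_1s_2d^2/2}\,\nu_{0,\alpha}\ge\tfrac12e^{-\epsilon M}.$$

The exponential factor is at most one, so it is at least $\frac14e^{-\epsilon M}$ with probability at least $\frac14e^{-\epsilon M}$. On that event $d=O(\sqrt{\epsilon M})$. By $(\ast)$,

$$r_0(\alpha)=r_j(\alpha_j)+O(\sqrt{\epsilon M}),\qquad j=1,2. \tag{11}$$

We next compare temperatures. The lemma with $S_j=\mathbb R^M$ and $d=0$, together with (9), gives

$$Z_i(\alpha)\ge e^{-2\epsilon M}Z_i(\alpha_1)^{\theta_1}Z_i(\alpha_2)^{\theta_2},\qquad i=0,1,2.$$

Since $f_{i,\alpha}=f_{i,\alpha_1}^{\theta_1}f_{i,\alpha_2}^{\theta_2}$, Hölder's inequality yields $\nu_{i,\alpha}[S]\le e^{2\epsilon M}\nu_{i,\alpha_j}[S]^{\theta_j}$ for every set $S$ and $j=1,2$. Take $S=S_i(\alpha)$, and note that $\theta_j\ge\min\{s_j,t_j\}$. By $(\ast)$, $r_i(\alpha_j)=r_i(\alpha)+O(\sqrt{\epsilon M})$. Combining this with (11) and recalling that $\alpha_2=\beta$, we obtain

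$$r_i(\beta)=r_1(\beta)+O(\sqrt{\epsilon M}),\qquad i=0,1,2. \tag{12}$$

**The radii are not small.** We have $|m|=O(\sqrt M)$ and

$$\log\frac{g_2(z)}{g_1(z)}=M\log\frac{\sigma_1}{\sigma_2}-\frac{|z|^2}2\big(\sigma_2^{-2}-\sigma_1^{-2}\big)+\big(\sigma_2^{-1}-\sigma_1^{-1}\big)\,m\cdot z.$$

Hence there is $\delta>0$, independent of $\epsilon$, such that $g_1/g_2\le(\sigma_2/\sigma_1)^{M/2}$ on the ball $|z|\le\delta\sqrt M$. By (9), this ball has $\nu_{1,\beta}$-probability at most $(\sigma_2/\sigma_1)^{bM/2}e^{\epsilon M}$. That is less than $1/2$ if $\epsilon$ is small and $M$ is large. The ball then cannot contain $S_1(\beta)$, so $r_1(\beta)\ge\delta\sqrt M/\sigma_1-u_0$.

The three $\sigma_i$ are distinct. By (12), we can therefore fix $\epsilon$ so small that, for a constant $c_1>0$,

$$|\sigma_ir_i(\beta)-\sigma_jr_j(\beta)|\ge3c_1\sqrt M\qquad\text{for }i\ne j\text{ and all }\beta\in[\beta^*,1]. \tag{13}$$

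**The cut.** Choose $i^*,j^*$ with $Z_{j^*}(\beta^*)\le e^{-\epsilon M}Z_{i^*}(\beta^*)$. Let $\pi$ be the equal mixture over an index set $J$, either $\{0,1,2\}$ or $\{i^*,j^*\}$. Partition the space into sets $A_j$, $j\in J$, according to which of these $g_j$ is largest.

We have $\pi\le g_j$ on $A_j$, and $\pi\ge g_i/3$ everywhere for $i\in J$. Therefore

$$\pi_\beta\le\frac{3Z_j(\beta)}{\max_{i\in J}Z_i(\beta)}\,\nu_{j,\beta}\qquad\text{on }A_j. \tag{14}$$

Take $A=A_{j^*}$. Then $\pi_{\beta^*}[A]\le3e^{-\epsilon M}$. For $i\ne j$,

$$g_j[A_i]\le\int\sqrt{g_ig_j}\le\Big(\frac{2\sigma_i\sigma_j}{\sigma_i^2+\sigma_j^2}\Big)^{M/2},$$

so $\pi[A]$ and $\pi[A^c]$ are at least $1/4$ for large $M$.

For $\beta\ge\beta^*$, let

$$E_\beta=\bigcup_{j\in J}\Big\{z\in A_j:\big||z|-\sigma_jr_j(\beta)\big|\ge c_1\sqrt M\Big\}.$$

By (10) and (14), $\pi_\beta[E_\beta]\le18e^{-c_2M}$ for a constant $c_2>0$. By (13), a move from $A$ to $A^c$ must start in $E_\beta$, end in $E_\beta$, or have length greater than $c_1\sqrt M$.

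Take $c=\min\{\epsilon,c_1,c_2\}$. The stationary probability of such a move is then at most $36e^{-cM}+\zeta$. Proposition 3.1 completes the proof. □

The last step also shows that the untruncated mixture (1) is torpid under the flat reference. In that case $r_1(\beta)=r_2(\beta)$, and this common value is at least a constant times $\sqrt M$ for $\beta\in[\frac12,1]$. So (13) holds for this pair, and we may take $\beta^*=1/2$. The rapid mixing in Theorem 4.1 is thus due to the change of reference.

## 5 Interpretation of the Role of the Reference

Balancing two peaks means matching two functions of $\beta$ on a whole interval. Identity (3) explains why a normal reference has enough freedom to do this. A mismatch of variances contributes an integral of the functions $q_\beta(u)$ over a range of $u$. Displacing the mean of the reference, in a direction of variance $v$, contributes a multiple of the single function $q_\beta(v)$. If the reference has many different variances, its displacements form a quadrature rule for that integral, valid at all temperatures at once. The displacements create new terms at smaller variances, but the factor $3/4$ in the proof keeps these bounded.

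With three peaks arranged as in (8), a log-concave reference that serves the outer two serves the middle one exponentially better. The reference is concave under interpolation with the weights $t_j$, whereas the peaks interpolate with the weights $s_j$. These weights coincide when the variances are equal, and their difference gives the exponent in Proposition 4.1.

Log-concavity cannot be dropped from that proposition. In the coordinates of Section 4.2, take $\rho(z)=|z|^{-M}$. A change of scale shows that $Z_0(\beta)=Z_1(\beta)=Z_2(\beta)<\infty$ for every $\beta\in(0,1]$. We make no claim about the mixing time for this reference.

## 6 Conclusion

For two well-conditioned normal peaks, low persistence belongs to the pair of target and reference, and a suitable normal reference removes it. For three spherical peaks satisfying (8), it survives every positive log-concave reference.

The reference of Theorem 4.1 is built from the means and covariances of the components, so it is not a method for finding unknown peaks. Some dependence on the target is unavoidable. By the last assertion of Theorem 4.2, no log-concave reference works for all three of the two-component mixtures formed from $g_0,g_1,g_2$, although each has a normal reference that does. We have not optimized the polynomial in Theorem 4.1. We also leave open which configurations of three or more peaks, other than (8), admit a good log-concave reference.

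## Appendix A: Proof of the Spectral Gap Bounds

*Proof of Proposition 3.1.* For fixed $z$, the function $\beta\mapsto\log\pi_\beta(z)$ is concave, because the normalizing constant is log-convex. Hence, if $\beta_l<\beta^*\le\beta_k$,

$$\int_A\min\{\phi_k,\phi_l\}\le\pi_{\beta^*}[A]. \tag{15}$$

For parallel tempering, let $f(x)$ count the levels $k$ with $\beta_k\ge\beta^*$ and $x_k\in A$. The coordinates are independent under $\Pi$, so $\mathrm{Var}\,f\ge\pi[A]\pi[A^c]$.

In stationarity, an update changes $f$ with probability at most $2\varepsilon_A$. A proposed exchange of levels $k$ and $l$ can change $f$ only if $\beta_l<\beta^*\le\beta_k$. It then does so with probability

$$2\int_A\int_{A^c}\min\{\phi_k(z)\phi_l(z'),\,\phi_l(z)\phi_k(z')\}\,dz'\,dz\le2\int_A\min\{\phi_k,\phi_l\}\le2\varepsilon_A.$$

Each of the three moves in $QTQ$ changes $f$ by at most one. By Cauchy–Schwarz, $\mathcal E_{P_{pt}}(f)\le\frac12\cdot3\cdot6\varepsilon_A=9\varepsilon_A$.

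For simulated tempering, take $f(z,k)=\mathbf 1\{z\in A,\ \beta_k\ge\beta^*\}$. Its variance is at least $\pi[A]\pi[A^c]/(N+1)$. By (15) and the definition of $\varepsilon_A$, each move again changes $f$ with probability at most $2\varepsilon_A$, and the same estimate applies. □

For Proposition 3.2 we project onto component labels, following [10; 16]. We then move the labels one at a time, a device from the theory of disordered exclusion processes (see [12]).

*Proof of Proposition 3.2.* Let $\eta,\eta'$ be densities, and let functions $F,F'$ have means $\bar F,\bar F'$ under them. Split $\bar F-\bar F'$ as $(\bar F-F)+(F-F')+(F'-\bar F')$, square, and integrate against $\min\{\eta,\eta'\}$. This gives

$$(\bar F-\bar F')^2\int\min\{\eta,\eta'\}\le3\Big(\mathrm{Var}_\eta F+\mathrm{Var}_{\eta'}F'+\int\min\{\eta,\eta'\}(F-F')^2\Big). \tag{16}$$

**Parallel tempering.** Fix $f\in L_2(\Pi)$. A superscript $(l)$ denotes the exchange of coordinates $l$ and $l+1$. Let $\mathcal U_k$ be the Dirichlet form of $f$ for $T_k$ acting on coordinate $k$, and let

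$$\mathcal S_l=\frac12\int\min\{\Pi(x),\Pi(x^{(l)})\}\,\big(f(x)-f(x^{(l)})\big)^2dx.$$

Any specified one of the three moves in $QTQ$ is the only one that does not hold with probability $1/8$. For either swap scheme, it follows that

$$\mathcal E_{P_{pt}}(f)\ge\frac1{8(N+1)^2}\Big(\sum_k\mathcal U_k+\sum_l\mathcal S_l\Big). \tag{17}$$

For $\xi\in\{1,2\}^{N+1}$, put $p(\xi)=\prod_kp_{k\xi_k}$ and $\eta_\xi=\bigotimes_k\eta_{k\xi_k}$, so that $\Pi=\sum_\xi p(\xi)\eta_\xi$. Let $\bar f(\xi)$ be the mean of $f$ under $\eta_\xi$, and let $V=\sum_\xi p(\xi)\mathrm{Var}_{\eta_\xi}f$. Tensorization of variance and condition 3 give

$$\mathrm{Var}_\Pi f=V+\mathrm{Var}_p\bar f,\qquad V\le\kappa^{-1}\sum_k\mathcal U_k. \tag{18}$$

Put

$$d_l(\xi)=\min\{p(\xi),p(\xi^{(l)})\}\,\big(\bar f(\xi)-\bar f(\xi^{(l)})\big)^2.$$

By condition 1, the minimum of the densities $\eta_\xi(x)$ and $\eta_{\xi^{(l)}}(x^{(l)})$ has integral at least $1/16$. Apply (16) to them, with the functions $f(x)$ and $f(x^{(l)})$. A sum of minima is at most the minimum of the sums, so

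$$\sum_\xi d_l(\xi)\le96(V+\mathcal S_l). \tag{19}$$

Identify $\xi$ with the set of levels carrying label 2. The value $\bar f(\xi)$ does not depend on whether $0\in\xi$, and neither does $p(\xi)$, since $o_0=1$. Tensorization gives

$$\mathrm{Var}_p\bar f\le2\sum_{k=1}^N\ \sum_{\xi:\,k\in\xi,\ 0\notin\xi}p(\xi)\big(\bar f(\xi)-\bar f(\xi\setminus\{k\})\big)^2.$$

Fix such $k$ and $\xi$. List the elements of $\xi$ up to $k$ as $i_1<\dots<i_r=k$, and put $i_0=0$. Using adjacent exchanges, slide the label at $i_1$ down to $i_0$, then the label at $i_2$ down to $i_1$, and so on. After $k$ exchanges we reach $(\xi\setminus\{k\})\cup\{0\}$.

When the label from $i_b$ is at position $i\le i_b$, the configuration is

$$(\xi\setminus\{i_1\})\cup\{i\}\quad\text{if }b=1,\qquad(\xi\setminus\{i_{b-1},i_b\})\cup\{0,i\}\quad\text{if }b>1.$$

By condition 2, its probability is at least $a^2p(\xi)$. Given the current configuration and the exchange being made, the pair $(i_{b-1},i_b)$ determines $\xi$. For each $k$, an exchange is therefore used by at most $N^2$ paths. Cauchy–Schwarz along the paths gives

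$$\mathrm{Var}_p\bar f\le2a^{-2}N^4\sum_l\sum_\xi d_l(\xi).$$

Together with (17)–(19), this proves $\mathbf{Gap}(P_{pt})\ge c\,a^2\kappa/N^7$.

**Simulated tempering.** Write $f_k=f(\cdot,k)$, and let $\bar f_{kj}$ be its mean under $\eta_{kj}$. Put

$$V'=\sum_{k,j}p_{kj}\mathrm{Var}_{\eta_{kj}}f_k,\qquad W=\sum_l\int\min\{\phi_l,\phi_{l+1}\}(f_l-f_{l+1})^2.$$

The argument for (17), with condition 3, gives

$$(N+1)\,\mathcal E_{P_{st}}(f)\ge\frac{\kappa V'}8+\frac W{8(N+1)}.$$

Condition 2 implies $p_{l1}\ge a/2$, and $p_{l2}\ge a\,p_{k2}$ for $l\le k$. Thus $p_{lj}\ge\frac a2p_{kj}$ for both labels whenever $l\le k$. Also $\bar f_{01}=\bar f_{02}$. Cauchy–Schwarz and (16) now yield

$$\begin{aligned}(N+1)\mathrm{Var}\,f&\le V'+\sum_{k,j}p_{kj}(\bar f_{kj}-\bar f_{0j})^2\\&\le V'+\frac{2N^2}a\sum_{l,j}\min\{p_{lj},p_{l+1,j}\}(\bar f_{lj}-\bar f_{l+1,j})^2\\&\le V'+\frac{24N^2}a(2V'+W).\end{aligned}$$

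Hence $\mathbf{Gap}(P_{st})\ge c\,a\kappa/N^3$, which implies the stated bound. □
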